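\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\vep}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\hp}{\widehat{\boldsymbol{p}}}
\newcommand{\hmu}{\widehat{\boldsymbol{\mu}}}
\newcommand{\Q}{\mathscr{Q}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\bf A Likelihood-Ratio Proof for Multistage Estimation of
Bounded-Variable Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of Chen's theorem on
the multistage estimation of a binomial parameter with prescribed absolute
error. The proof compares the probability of a sample path at the true
parameter with its probability at a parameter shifted by the margin of
error. It quotes no tail inequality, and it shows that the confidence level
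needs no correction for the number of stages. The same comparison applies
to mixed and relative errors and to the means of bounded variables.
\end{abstract}

\section{Introduction}

A basic task of Monte Carlo computation is to estimate a probability $p$,
or the mean of a variable with values in $[0,1]$, to within $\vep$ with
confidence $1-\delta$. By the inequality of Hoeffding \cite{Hoeffding},
about $\frac{1}{2\vep^2}\ln\frac{2}{\delta}$ samples are enough. Far fewer
are needed when the mean is near $0$ or $1$, and a multistage scheme can
exploit this without knowing the mean in advance.

Chen \cite{Chen} proposed such a scheme with an explicit stopping boundary
and a tuning parameter $\zeta$. His main result, \cite[Theorem 1]{Chen},
reduces the confidence requirement to finitely many inequalities and shows
that they hold for an explicit range of $\zeta$. The proof uses seven
lemmas. It quotes a tail inequality of Massart \cite{Massart}, establishes
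monotonicity properties of its exponent, inverts the inequality case by
case, and adds the error probabilities of the stages. The reduction to
finitely many inequalities is left to the general theory of
\cite{Framework}. Later treatments \cite{Framework,Inclusion,ChenChen}
derive this rule and related ones from an ``inclusion principle''. There
one constructs confidence intervals for each stage and combines them by
Bonferroni's inequality, so the resulting bound again grows with the number
of stages.

In this paper, we prove the whole theorem from one observation. If the rule
stops on a sample path whose relative frequency is at least $p+\vep$, then
that path is more than $1/(\zeta\delta)$ times as likely under $p+\vep$ as
under $p$. Since probabilities under $p+\vep$ add up to at most one, the
probability of such an overestimate is less than $\zeta\delta$. The
observation takes one application of Jensen's inequality, and there is no
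tail bound or confidence interval to construct. Moreover, the alternative
$p+\vep$ is the same at every stage, so the number of stages drops out. To
our knowledge, this stronger guarantee for Chen's rule is new.

The ingredients are classical. Bounding an error probability by summing a
likelihood-ratio inequality over stopped paths is Wald's argument for the
sequential probability ratio test \cite{Wald}, and its martingale form is
due to Ville \cite{Ville}. Franz\'en \cite{Franzen} used such tests in a
different construction of fixed-length intervals, which is discussed
critically in \cite{ChenChen}. Shin, Ramdas and Rinaldo \cite{SRR} control
curved boundaries by combining likelihood ratios for several alternatives;
for the present boundary, one alternative on each side suffices. The
extreme case of our Lemma~\ref{ratio} is the entropy inequality behind
Massart's bound. We prove it by the device, an integral representation
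followed by Jensen's inequality, that is used to compare the inequalities
of Bennett and Bernstein (see \cite{Pollard}). The use of a unimodal
likelihood to reduce the checking to finitely many points is Chen's idea
\cite{Framework}.

The paper proceeds as follows. Section 2 states Chen's theorem with the
improved bound, followed by its analogues for mixed and relative errors.
Section 3 treats bounded variables, and Section 4 concludes. The complete
proof of the main theorem is in Appendices A and B. The remaining
appendices concern only the extensions.

Our notation follows \cite{Chen}. We write $\Pr\{\cdot\mid p\}$ for
probability when the binomial parameter is $p$, $\E[\cdot]$ for
expectation, and $\lceil\cdot\rceil$ for the ceiling function. We take
$0^0=1$. We always assume $0<\delta<1$, $\rho>0$ and $0<\zeta<1/\delta$.
The last condition is implicit in \cite{Chen}, where it makes the sample
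sizes positive. Finally, we put
\[
\La=\ln\frac{1}{\zeta\delta},\qquad V(t)=t(1-t)\quad(t\in\mathbb{R}).
\]

\section{Estimation of Binomial Parameters}

Let $X_1,X_2,\dots$ be i.i.d.\ Bernoulli variables with parameter
$p\in(0,1)$. A scheme has $s$ stages. At stage $\ell$ it computes the
relative frequency $\hp_\ell$ of the first $n_\ell$ samples and a decision
variable $\D_\ell\in\{0,1\}$. It stops at the first $\ell$ with $\D_\ell=1$
and reports $\hp=\hp_\ell$. We set $\D_0=0$.

For $N>0$ and $r>1$, let $\mathscr{G}(N,r)$ be the increasing list of the
distinct integers among
\[
\left\lceil N r^{\frac{i}{\tau}-1}\right\rceil,\quad i=0,1,\dots,\tau,
\qquad\text{where}\quad
\tau=\left\lceil\frac{\ln r}{\ln(1+\rho)}\right\rceil .
\]
This list has $s\le\tau+1$ entries, and the last one is $\lceil N\rceil$.
For a margin of error $w(p)$, define
\begin{align*}
S^+(p)&=\sum_{\ell=1}^s\Pr\{\hp_\ell\ge p+w(p),\ \D_{\ell-1}=0,\
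\D_\ell=1\mid p\},\\
S^-(p)&=\sum_{\ell=1}^s\Pr\{\hp_\ell\le p-w(p),\ \D_{\ell-1}=0,\
\D_\ell=1\mid p\}.
\end{align*}
Stopping at stage $\ell$ implies $\D_{\ell-1}=0$ and $\D_\ell=1$. Hence
\begin{equation}\label{S}
\Pr\{\hp\ge p+w(p)\mid p\}\le S^+(p),\qquad
\Pr\{\hp\le p-w(p)\mid p\}\le S^-(p).
\end{equation}

\subsection{Control of Absolute Error}

Statements (I) and (II) below make up \cite[Theorem 1]{Chen}. Statement
(III) is the improvement.

\begin{theorem}\label{abs}
Let $0<\vep<\frac12$ and $w(p)=\vep$. Let $n_1<\dots<n_s$ be the list
$\mathscr{G}\bigl(\frac{\La}{2\vep^2},\frac{9}{24\vep-16\vep^2}\bigr)$, and
let $\D_\ell=1$ if and only if
\begin{equation}\label{rule}
\left(\left|\hp_\ell-\frac12\right|-\frac{2\vep}{3}\right)^2
\ge\frac14-\frac{\vep^2n_\ell}{2\La}.
\end{equation}
For each sign, let $\Q^\pm$ consist of $\frac12$ and those numbers
$\frac{k}{n_\ell}\pm\vep$, with $k\in\mathbb{Z}$ and $1\le\ell\le s$, that
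lie in $(0,\frac12)$. Then $\D_s=1$, and the following statements hold.
\begin{itemize}
\item[(I)] If $S^+<\frac\delta2$ on $\Q^-$ and $S^-<\frac\delta2$ on
$\Q^+$, then $\Pr\{|\hp-p|<\vep\mid p\}>1-\delta$ for all $p\in(0,1)$.
\item[(II)] The hypotheses of (I) hold if $\zeta<\frac{1}{2(\tau+1)}$.
\item[(III)] For all $p\in(0,1)$, both $\Pr\{\hp\ge p+\vep\mid p\}$ and
$\Pr\{\hp\le p-\vep\mid p\}$ are less than $\zeta\delta$. Thus the
conclusion of (I) holds whenever $\zeta\le\frac12$.
\end{itemize}
\end{theorem}

Statement (I) remains useful for certifying values of $\zeta$ above
$\frac12$ by computation.

\subsection{Control of Absolute and Relative Errors}

Let $0<\vep_a<\frac38$ and $\frac{6\vep_a}{3-2\vep_a}<\vep_r<1$, and put
$p^\star=\vep_a/\vep_r$. The lower bound on $\vep_r$ says that
$p^\star+\frac{\vep_a}{3}<\frac12$. Therefore
\[
r^\star:=\frac32\left(\frac1{\vep_a}-\frac1{\vep_r}-\frac13\right)>1,
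\qquad
N^\star:=\frac{2\La}{\vep_a^2}V\!\left(p^\star+\frac{\vep_a}{3}\right)
=\frac{4(3+\vep_r)}{9\vep_r}\,r^\star\La<\frac{\La}{2\vep_a^2}.
\]
For $0<n<N^\star$, let $I(n)=\{z:\ a_-<z<b_-\text{ or }a_+<z<b_+\}$, where
\[
a_\pm=\frac12\pm\frac{2\vep_a}{3}-\sqrt{\frac14-\frac{n\vep_a^2}{2\La}},
\qquad
b_\pm=\frac{6(1\pm\vep_r)(3\pm\vep_r)\La}{2(3\pm\vep_r)^2\La+9n\vep_r^2}.
\]

\begin{theorem}\label{mixed}
Let $w(p)=\max\{\vep_a,\vep_rp\}$, and let $n_1<\dots<n_s$ be the list
$\mathscr{G}(N^\star,r^\star)$. Let $\D_\ell=0$ if $\ell<s$ and
$\hp_\ell\in I(n_\ell)$, and let $\D_\ell=1$ otherwise. For each sign, let
$\mathscr{R}^\pm$ consist of $p^\star$ and all $q\in(0,1)$ for which
$q\pm w(q)$ has the form $k/n_\ell$ with $k\in\mathbb{Z}$ and
$1\le\ell\le s$. The following statements hold.
\begin{itemize}
\item[(I)] If $S^+<\frac\delta2$ on $\mathscr{R}^+$ and $S^-<\frac\delta2$
on $\mathscr{R}^-$, then $\Pr\{|\hp-p|<w(p)\mid p\}>1-\delta$ for all
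$p\in(0,1)$.
\item[(II)] The hypotheses of (I) hold if $\zeta<\frac{1}{2(\tau+1)}$.
\item[(III)] The conclusion of (I) holds whenever $\zeta\le\frac12$.
\end{itemize}
\end{theorem}

Statements (I) and (II) make up \cite[Theorem 2]{Chen}. The four conditions
listed there are the two in (I), each split at $p^\star$.

\subsection{Control of Relative Error}

For relative error, the stages are determined by the number of successes.

\begin{theorem}\label{rel}
Let $0<\vep<1$, and let $\gamma_1<\dots<\gamma_s$ be the list
$\mathscr{G}\bigl(\frac{2(1+\vep)(3+\vep)\La}{3\vep^2},
\frac32(\frac1\vep+1)\bigr)$. Let stage $\ell$ end at the $\gamma_\ell$-th
success, and let $\D_\ell=1$ if and only if
\begin{equation}\label{relrule}
\hp_\ell\ge1+\frac{2\vep}{3+\vep}
-\frac{9\vep^2\gamma_\ell}{2(3+\vep)^2\La}.
\end{equation}
Then $\D_s=1$. If $\zeta\le\frac12$, then
$\Pr\{|\hp-p|<\vep p\mid p\}>1-\delta$ for all $p\in(0,1)$.
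\end{theorem}

Appendix D of \cite{Chen} proves this conclusion for
$\zeta<\frac{1}{2(\tau+1)}$. The statement of \cite[Theorem 3]{Chen} gives
a separate numerical criterion for choosing $\zeta$, which we do not treat.

\section{Estimation of Bounded-variable Means}

Let $Z_1,Z_2,\dots$ be i.i.d.\ with values in $[0,1]$ and mean $\mu$. Let
$n_1<\dots<n_s$ be arbitrary positive integers. Write $\hmu_\ell$ for the
mean of the first $n_\ell$ samples and $\hmu$ for the sample mean when
sampling ends.

\begin{theorem}\label{bounded}
Let $\zeta\le\frac12$, that is, $\La\ge\ln\frac2\delta$.
\begin{itemize}
\item[(I)] Let $0<\vep<\frac12$ and $n_s\ge\frac{\La}{2\vep^2}$. If
sampling ends at a stage where \eqref{rule} holds with $\hmu_\ell$ in place
of $\hp_\ell$, then $\Pr\{|\hmu-\mu|<\vep\}>1-\delta$.
\item[(II)] Let $\vep_a,\vep_r$ be as in Section 2.2, and let
$n_s\ge N^\star$. If sampling ends at a stage where $n_\ell\ge N^\star$ or
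$\hmu_\ell\notin I(n_\ell)$, then
$\Pr\{|\hmu-\mu|<\max\{\vep_a,\vep_r\mu\}\}>1-\delta$.
\end{itemize}
\end{theorem}

The conditions on $n_s$ serve only to ensure that a suitable stage exists.
Theorems 9 and 10 of \cite{Chen} correspond to $\zeta=\frac1{2s}$. (The
latter leaves $\zeta$ unspecified; this is the value that matches its bound
on $n_s$.) Thus $\ln\frac{2s}{\delta}$ can be replaced there by
$\ln\frac2\delta$, even if the rule is tested after every sample. For
$\delta=0.05$ and $s=10$, this lowers the sample-size thresholds by about
$38\%$.

\section{Conclusion}

We have derived Chen's theorem from a comparison of the likelihoods at two
parameter values that differ by the margin of error. One comparison serves
all stages at once. This shortens the proof and enlarges the guaranteed
range of the tuning parameter from $\zeta<\frac{1}{2(\tau+1)}$ to
$\zeta\le\frac12$.

\appendix

\section{A Preliminary Result}

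For $n\ge1$ and $z,t\in[0,1]$, let $P_{n,z}(t)=t^{nz}(1-t)^{n(1-z)}$. A
\emph{path} is a finite string of zeros and ones. Under the parameter $t$,
a path of length $n$ and relative frequency $z$ has probability
$P_{n,z}(t)$. We have
\begin{equation}\label{score}
\frac{d}{dt}\ln P_{n,z}(t)=\frac{n(z-t)}{V(t)},\qquad 0<t<1,
\end{equation}
so $P_{n,z}$ increases to the left of $z$ and decreases to the right of
$z$.

\begin{lemma}\label{ratio}
If $0<p<p+\vep\le z\le1$, then
\[
\ln\frac{P_{n,z}(p+\vep)}{P_{n,z}(p)}
>\frac{n\vep^2}{2V(z-\frac{2\vep}{3})}.
\]
\end{lemma}

\begin{proof}
The ratio equals
$\bigl(1+\frac{\vep}{p}\bigr)^{nz}\bigl(1-\frac{\vep}{1-p}\bigr)^{n(1-z)}$.
Both bases are nonnegative and decrease with $p$, so it suffices to take
$p=z-\vep$. Let $U$ have density $2u/\vep^2$ on $(0,\vep)$, so that
$\E[U]=\frac{2\vep}{3}$. By \eqref{score}, and by Jensen's inequality for
the strictly convex function $\frac1{V(t)}=\frac1t+\frac1{1-t}$ on $(0,1)$,
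\[
\ln\frac{P_{n,z}(z)}{P_{n,z}(z-\vep)}
=\int_0^\vep\frac{nu\,du}{V(z-u)}
=\frac{n\vep^2}{2}\,\E\left[\frac1{V(z-U)}\right]
>\frac{n\vep^2}{2V(z-\frac{2\vep}{3})}. \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{abs}}

Since $V(t)=\frac14-(t-\frac12)^2$, and
$(|y|-c)^2=\min\{(y-c)^2,(y+c)^2\}$ for $c>0$, condition \eqref{rule} says
that
\begin{equation}\label{rule2}
n_\ell\,\vep^2\ge2\La\,V\!\left(\hp_\ell\pm\tfrac{2\vep}{3}\right)
\quad\text{for both signs.}
\end{equation}
As $V\le\frac14$ and $n_s\ge\frac{\La}{2\vep^2}$, we have $\D_s=1$. Call a
path \emph{terminal} if the scheme stops exactly at its end. Distinct
terminal paths are disjoint events. The scheme is also symmetric:
interchanging zeros and ones leaves every $\D_\ell$ unchanged and replaces
$p$ and $\hp_\ell$ by $1-p$ and $1-\hp_\ell$.

\paragraph{Statements (II) and (III).}
Fix $p\in(0,1)$. Consider a path of length $n=n_\ell$ and frequency
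$z\ge p+\vep$ on which $\D_\ell=1$. (There is none if $p+\vep>1$.) By
Lemma~\ref{ratio} and \eqref{rule2},
\begin{equation}\label{key}
P_{n,z}(p)<\zeta\delta\,P_{n,z}(p+\vep).
\end{equation}
Over any disjoint family of such paths, the numbers $P_{n,z}(p+\vep)$ add
up to at most one. The family therefore has probability less than
$\zeta\delta$ under $p$. Taking those that are terminal gives
$\Pr\{\hp\ge p+\vep\mid p\}<\zeta\delta$. Taking those of a fixed length
$n_\ell$ bounds the $\ell$-th term of $S^+(p)$, so that
$S^+(p)<(\tau+1)\zeta\delta$. Symmetry gives the same bounds for
$\Pr\{\hp\le p-\vep\mid p\}$ and $S^-(p)$. This proves (II) and (III).

\paragraph{Statement (I).}
By symmetry, we may assume $p\le\frac12$. Consider the terminal paths with
$z-\vep\ge p$, and let $q$ be the least of $\frac12$ and their values of
$z-\vep$. Then $q\in\Q^-$. On each of these paths $p\le q\le z-\vep$, so
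$P_{n,z}(p)\le P_{n,z}(q)$ by \eqref{score}. Summing and using \eqref{S},
\[
\Pr\{\hp\ge p+\vep\mid p\}\le\Pr\{\hp\ge q+\vep\mid q\}
\le S^+(q)<\tfrac\delta2 .
\]
Next consider the terminal paths with $z+\vep\le p$. If there are none,
then $\Pr\{\hp\le p-\vep\mid p\}=0$. Otherwise let $q$ be the greatest of
their values of $z+\vep$. Then $q\in\Q^+$. On each of these paths
$z+\vep\le q\le p$, so again $P_{n,z}(p)\le P_{n,z}(q)$, and
\[
\Pr\{\hp\le p-\vep\mid p\}\le\Pr\{\hp\le q-\vep\mid q\}
\le S^-(q)<\tfrac\delta2 .
\]
Adding the two bounds proves (I), and with it the theorem. \qed

\section{Proof of Theorem \ref{mixed}}

We first extend the comparison \eqref{key} to variable margins and bounded
variables. Let $w(t)=\max\{\vep_a,\vep_rt\}$, where for now $\vep_a\ge0$
and $0\le\vep_r<1$ are arbitrary but not both zero. The maps
$t\mapsto t\pm w(t)$ are continuous and strictly increasing. Hence, for
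$\mu\in(0,1)$ and $z\in[0,1]$ with $w(z)>0$,
\begin{equation}\label{theta}
\begin{aligned}
z\ge\mu+w(\mu)&\ \Longrightarrow\ z=\theta+w(\theta)
\text{ for a unique }\theta\in[\mu,z),\\
z\le\mu-w(\mu)&\ \Longrightarrow\ z=\theta-w(\theta)
\text{ for a unique }\theta\in(z,\mu].
\end{aligned}
\end{equation}
For $\theta\in(0,1)$, put
\[
N_\pm(\theta)=\frac{2\La}{w(\theta)^2}\,
V\!\left(\theta\pm\frac{w(\theta)}{3}\right).
\]
Call $(n,z)$ \emph{admissible} if $w(z)>0$ and, for each sign,
$n\ge N_\pm(\theta)$ whenever $\theta\in(0,1)$ and $z=\theta\pm w(\theta)$.

\begin{lemma}\label{general}
Let $Z_1,Z_2,\dots$ be i.i.d.\ in $[0,1]$ with mean $\mu\in(0,1)$, and let
$\overline Z_n=\frac1n\sum_{i=1}^nZ_i$. Then
\[
\Pr\{\text{for some $n$, the pair $(n,\overline Z_n)$ is admissible and }
\overline Z_n\ge\mu+w(\mu)\}<\zeta\delta .
\]
The same bound holds with $\overline Z_n\le\mu-w(\mu)$ in place of
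$\overline Z_n\ge\mu+w(\mu)$.
\end{lemma}

\begin{proof}
Read the upper signs for the first assertion and the lower signs for the
second. Put $\nu=\mu\pm w(\mu)$. We may assume $\nu\in[0,1]$, since
otherwise the event is empty. Let $(n,z)$ be admissible with
$\pm(z-\nu)\ge0$, and take $\theta$ from \eqref{theta}. For $t$ between
$\mu$ and $\theta$,
\[
\frac{P_{n,z}(t\pm w(t))}{P_{n,z}(t)}
=\left(1\pm\frac{w(t)}{t}\right)^{nz}
\left(1\mp\frac{w(t)}{1-t}\right)^{n(1-z)} .
\]
The bases are nonnegative because $t\pm w(t)$ lies between $\nu$ and $z$.
Since $w(t)/t$ is nonincreasing and $w(t)/(1-t)$ is increasing, neither
base increases as $t$ moves from $\mu$ to $\theta$. Therefore
\[
\ln\frac{P_{n,z}(\nu)}{P_{n,z}(\mu)}
\ge\ln\frac{P_{n,z}(z)}{P_{n,z}(\theta)}
>\frac{n\La}{N_\pm(\theta)}\ge\La .
\]
The strict inequality is Lemma~\ref{ratio} with $\vep=w(\theta)$. For the
lower sign we also use $P_{n,z}(t)=P_{n,1-z}(1-t)$ and $V(t)=V(1-t)$.

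The products
\[
M_n=\prod_{i=1}^n\left[Z_i\frac{\nu}{\mu}+(1-Z_i)\frac{1-\nu}{1-\mu}\right]
\]
form a nonnegative martingale of mean one. The weighted
arithmetic--geometric mean inequality, which is the convexity step of
\cite{Hoeffding}, gives
$M_n\ge P_{n,\overline Z_n}(\nu)/P_{n,\overline Z_n}(\mu)$. Let $T$ be the
first $n$ with the property in the lemma, and let $T=\infty$ if there is
none. Then $M_T>e^\La$ on $\{T<\infty\}$. On the other hand,
$\E[M_T\mathbf{1}_{\{T\le m\}}]\le\E[M_{\min\{T,m\}}]=1$ for every $m$.
Letting $m\to\infty$ gives $\E[M_T\mathbf{1}_{\{T<\infty\}}]\le1$, whence
$\Pr\{T<\infty\}<e^{-\La}=\zeta\delta$.
\end{proof}

\begin{lemma}\label{region}
Let $\vep_a,\vep_r$ be as in Section 2.2. If $(n,z)$ is not admissible,
then $n<N^\star$ and $z\in I(n)$.
\end{lemma}

\begin{proof}
Choose a sign and $\theta\in(0,1)$ with $z=\theta\pm w(\theta)$ and
$n<N_\pm(\theta)$. With $c=1\pm\frac{\vep_r}{3}$,
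\[
N_\pm(t)=\frac{2\La}{\vep_a^2}V\!\left(t\pm\frac{\vep_a}{3}\right)
\quad(t\le p^\star),\qquad
N_\pm(t)=\frac{2\La c}{\vep_r^2}\left(\frac1t-c\right)
\quad(t\ge p^\star).
\]
The first expression increases because $p^\star+\frac{\vep_a}{3}<\frac12$,
and the second decreases. Hence
$n<N_\pm(p^\star)\le N_+(p^\star)=N^\star$. In particular, $N_\pm$ exceeds
$n$ at both $\theta_1=\min\{\theta,p^\star\}$ and
$\theta_2=\max\{\theta,p^\star\}$. Solving these two inequalities gives the
outer inequalities in
\[
a_\pm<\theta_1\pm\vep_a\le z\le(1\pm\vep_r)\theta_2<b_\pm .
\]
The inner ones hold because $t\pm w(t)$ increases with $t$.
\end{proof}

We can now prove Theorem~\ref{mixed}. Since $n_s\ge N^\star$,
Lemma~\ref{region} shows that $(n_\ell,\hp_\ell)$ is admissible whenever
$\D_\ell=1$. By Lemma~\ref{general}, both one-sided error probabilities and
all terms of $S^\pm(p)$ are less than $\zeta\delta$. This gives (II) and
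(III).

For (I), consider the terminal paths with $z\ge p+w(p)$, if there are any.
Assign to each its $\theta$ from \eqref{theta} with $\mu=p$, and let $q$ be
the least of these values. Then $q\in\mathscr{R}^+$, and
$p\le q<q+w(q)\le z$ on each path. As in Appendix B,
$\Pr\{\hp\ge p+w(p)\mid p\}\le S^+(q)<\frac\delta2$. For the terminal paths
with $z\le p-w(p)$, if there are any, let $q$ be the greatest $\theta$.
Then $q\in\mathscr{R}^-$ and $z\le q-w(q)<q\le p$, so
$\Pr\{\hp\le p-w(p)\mid p\}\le S^-(q)<\frac\delta2$. \qed

\section{Proof of Theorem \ref{rel}}

Every stage ends almost surely, because $p>0$. Take $\vep_a=0$ and
$\vep_r=\vep$ in the definition of admissibility, and put
\[
h_\pm(z)=\left(1\pm\frac\vep3\right)(1\pm\vep)
-\left(1\pm\frac\vep3\right)^2z .
\]
Condition \eqref{relrule} rearranges to
$\gamma_\ell\vep^2\ge2\La h_+(\hp_\ell)$. It holds at the last stage, since
$\gamma_s\vep^2\ge2\La h_+(0)$ and $h_+$ decreases.

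Suppose $\D_\ell=1$, let $n$ be the sample size at stage $\ell$, and put
$z=\hp_\ell=\gamma_\ell/n>0$. Since $h_+(z)-h_-(z)=\frac{4\vep}{3}(2-z)>0$,
we have $nz\ge2\La h_\pm(z)/\vep^2$ for both signs. When
$z=(1\pm\vep)\theta$, the right side equals $zN_\pm(\theta)$. Thus $(n,z)$
is admissible, and Lemma~\ref{general} gives
$\Pr\{|\hp-p|\ge\vep p\mid p\}<2\zeta\delta\le\delta$. \qed

\section{Proof of Theorem \ref{bounded}}

If $\mu\in\{0,1\}$, then $\hmu=\mu$ almost surely. Otherwise, by
Lemma~\ref{general}, it suffices to show that sampling ends at an
admissible pair. In (I), take $\vep_a=\vep$ and $\vep_r=0$. If
$z=\theta\pm\vep$, then $\theta\pm\frac\vep3=z\mp\frac{2\vep}{3}$, so
admissibility follows from \eqref{rule2}. In (II), it follows from
Lemma~\ref{region}. \qed

\end{document}
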